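# Weak self-loops widen the double descent peak of graph convolution networks into a plateau

Claude

*Autonomous unpublished manuscript*

**Significance.** An interpolating model is expected to fail only near the point where it has as many parameters as labels, and to recover as parameters are added. We prove that on sparse graphs even a one-layer graph convolution network may never recover. For directed community graphs we give a closed-form criterion for this failure. It depends only on the mean degree, the fraction of labeled nodes and the self-loop strength.

**Abstract.** We study ridge regression with the graph filter $A+cI$ on the contextual stochastic block model with fixed mean degree $d$, label ratio $\tau$, and $\alpha$ features per node. For directed graphs and every $c\ne0$ we determine exactly when the test risk diverges as the ridge vanishes. Besides the usual peak at $\tau=\alpha$, it diverges on the whole interval

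$$\frac{c^2e^{-c^2}}{d\,e^{-d}}\le\tau<\alpha$$

when $|c|<1$, and nowhere else. On this plateau no rescaling of the outputs beats the zero predictor. We compute the critical exponents, which vary continuously with $c$, $d$ and $\tau$. Neither the boundary nor the exponents depend on homophily or feature quality. For undirected graphs we prove that a plateau exists on an open set of parameters, and at every degree for a topologically generic $c$.

---

Shi, Pan, Hu and Dokmanić [1] showed that graph convolution networks (GCNs) exhibit double descent as the number of labeled nodes grows. Their analysis of the contextual stochastic block model (CSBM) [4] puts a single peak where the number of labels equals the number of features. They also treat the self-loop strength $c$ as a continuous hyperparameter, study it on the directed CSBM, and find that fractional negative values help on heterophilic data. Their theory lets the degree grow with the graph, whereas three of their five benchmarks have fewer than two edges per node.

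We ask whether the second descent must happen at all when the degree stays bounded. It need not. Weak self-loops make the labels on rare parts of the graph exponentially expensive to fit, and weight sharing passes the cost on to the test nodes. Past an explicit label ratio, the ridgeless risk is infinite throughout the overparameterized regime.

### Outline

Section 1 explains the mechanism on an example, and Section 2 defines the model. Section 3 states the results, which Section 4 relates to earlier work. Section 5 derives the main theorem from three propositions. The appendices prove these propositions and the undirected result.

## 1. Motivation: a chain of labeled nodes

Write $i\to j$ when node $i$ aggregates from node $j$, and let $x=Xw$ be the projected features. Consider a labeled path $k\to k-1\to\dots\to1$ with no other outgoing edges. Interpolating its labels requires

$$cx_1=y_1,\qquad cx_j+x_{j-1}=y_j\quad(2\le j\le k).$$

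These equations have a unique solution, however many features are available. The label $y_1$ enters $x_k$ with a coefficient of modulus $|c|^{-k}$.

Call a node *sealed* if the set of nodes reachable from it, including itself, is finite and fully labeled. Interpolation determines $x$ on every sealed node. Incoming edges play no role, so sealed nodes also occur inside the giant component.

Sealed paths of length $k$ have frequency about $s^k$, for a number $s<1$ defined below. They should therefore contribute about $\sum_k(s/c^2)^k$ to the squared weight norm per node. This heuristic suggests a transition at $s=c^2$. Most of our work goes into showing that nothing else in the graph, and no correlation among the labels, causes an earlier one.

## 2. A simple GCN on the CSBM with bounded degree

### Contextual stochastic block model

Fix $d>0$, $|\lambda|<\sqrt d$ and $\mu\ge0$. The labels $y_1,\dots,y_N$ are independent uniform signs. In the *directed* model, the entries $A_{ij}$ with $i\neq j$ are independent given $y$, with

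$$\mathbb P(A_{ij}=1\mid y)=\frac{d+\sqrt d\,\lambda\,y_iy_j}{N},\qquad A_{ii}=0 .$$

In the *undirected* model this holds for $i<j$ and $A$ is symmetric. The features are

$$X=\sqrt{\mu/N}\,yu^\top+\Xi\in\mathbb R^{N\times F},$$

where $u$ and $\Xi$ have independent $\mathcal N(0,1/F)$ entries and $F/N\to\alpha\in(0,\infty)$.

### Training and generalization

Each node joins the training set $L$ independently with probability $\tau\in(0,1)$. Fix $c\ne0$ and let $B$ consist of the rows of $A+cI$ indexed by $L$. For $r>0$ set

$$w_r=\arg\min_w\ \|BXw-y_L\|^2+r\|w\|^2,\qquad h=(A+cI)Xw_r .$$

The test risk is

$$R(r)=\lim_{N\to\infty}\frac{1}{(1-\tau)N}\,\mathbb E\sum_{i\notin L}(y_i-h_i)^2 .$$

Let $R^{\rm sc}(r)$ be the infimum over $t\in\mathbb R$ of the same quantity with $th$ in place of $h$. The zero predictor has risk $1$.

We do not need the limits in $N$ to exist. They are taken along an arbitrary fixed nonprincipal ultrafilter, so the results hold for every limit point.

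Our conventions differ slightly from [1], which uses exactly balanced classes and a training set of fixed size. It also divides $A$ by $\sqrt d$, so its self-loop strength is our $c/\sqrt d$.

## 3. Phenomenology of the plateau

### The phase diagram on directed graphs

Let $s=s(\tau)$ be the unique solution in $(0,1)$ of

$$se^{-s}=\tau d\,e^{-d}. \tag{1}$$

Define

$$\tau_*=\begin{cases}\dfrac{c^2e^{-c^2}}{d\,e^{-d}},&|c|<1,\\[6pt]\infty,&|c|\ge1,\end{cases}\qquad \kappa=\begin{cases}\dfrac{\log s}{\log c^2},&\tau>\tau_*,\\[6pt]1,&\tau\le\tau_*.\end{cases}$$

Then $\tau\ge\tau_*$ exactly when $s\ge c^2$. The exponent $\kappa\in(0,1]$ is continuous in $\tau$.

**Theorem 1.** *Consider the directed model with $c\neq0$.*

*(a) As $r\downarrow0$, $R(r)\to\infty$ if $\tau=\alpha$ or $\tau_*\le\tau<\alpha$. In every other case $R(r)$ stays bounded.*

*(b) The rates of divergence are*

$$R(r)=r^{-(1-\kappa)+o(1)}\quad(\tau_*\le\tau<\alpha),\qquad R(r)=r^{-1/(1+\kappa)+o(1)}\quad(\tau=\alpha).$$

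*(c) As $\alpha\uparrow\tau$ with $\tau$ fixed, the upper and lower limits of $R(r)$ as $r\downarrow 0$ are both $(\tau-\alpha)^{-1/\kappa+o(1)}$.*

*(d) Whenever $R(r)\to\infty$, we have $R^{\rm sc}(r)\to1$.*

The table gives some values of $\tau_*$.

| | $c=\pm0.1$ | $c=\pm0.25$ | $c=\pm0.5$ |
|---|---|---|---|
| $d=1.5$ | 0.030 | 0.175 | 0.582 |
| $d=2$ | 0.037 | 0.217 | 0.719 |
| $d=3$ | 0.066 | 0.393 | above 1 |

### Consequences

**There may be no second descent.** The threshold $\tau_*$ does not depend on $\alpha$. Once $\tau\ge\tau_*$, the ridgeless risk is infinite for every $\alpha\ge\tau$. This includes $\alpha>1$, where the large-degree theory has no peak at all.

**The unit self-loop is the weakest one that is always safe.** If $|c|\ge1$, there is no plateau for any $d$ or $\tau$. If $0<|c|<1$, there is one for $d=1$ and $\alpha\geq1$, since then $\tau_*=c^2e^{1-c^2}<1$.

**The peak changes its exponents.** For $\kappa=1$ we recover the familiar exponents $1/2$ and $1$ in $r^{-1/2}$ and $(\tau-\alpha)^{-1}$. For $\tau>\tau_*$ they vary continuously, and $1/\kappa\to\infty$ as $c\to0$.

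**Homophily does not modulate the plateau.** The parameters $\lambda$ and $\mu$, and the sign of $c$, appear in neither $\tau_*$ nor $\kappa$.

**The damage is not local.** The proof shows that the expected error diverges even on isolated test nodes. It also diverges for the exact minimum-norm solution at $r=0$ as $N\to\infty$, because $\|w_0\|\ge\|w_r\|$.

### Undirected graphs

Without edge directions, the growth along chains is replaced by near-resonances between $-c$ and eigenvalues of finite trees. Strong self-loops then no longer rule out a plateau.

**Theorem 2.** *Consider the undirected model with $\tau<\alpha$. Then $R(r)\to\infty$ and $R^{\rm sc}(r)\to1$ as $r\downarrow0$ in each of the following cases.*

*(a) $|c|\ge c_0$ and $\tau d\,e^{1-d}\ge1-|c|^{-300}$, where $c_0$ is an absolute constant.*

*(b) $c$ lies in a dense $G_\delta$ set $\mathcal C\subset\mathbb R$ that depends on none of the parameters.*

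Case (a) covers a small open region near $d=\tau=1$. Case (b) covers every $d$ and $\tau$, but our set $\mathcal C$ has Lebesgue measure zero. We do not determine the full undirected phase diagram.

## 4. Discussion

### Related work on GCNs

The replica analysis of [1] was extended by Duranthon and Zdeborová to other losses [2] and to arbitrary depth with self-loops [3]. All three works let $d\to\infty$ and replace $A$ by a Gaussian matrix. Sealed nodes disappear in that limit, so our results do not contradict the equivalence conjectured in [1]. They show that at fixed degree a Gaussian substitute can miss an entire phase.

### Related work on interpolation

For well-conditioned designs, ridgeless regression has one peak [5]. Huang, Ye, Laha and Austern [6] locate multiple peaks for Gaussian designs with a flat variance profile, using matchings in its zero pattern. Their peaks occur where the matching structure switches. Our plateau fills an interval on which the matching of each label to its own node is always available.

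Divergent risk away from the threshold is known for other interpolators, under the name catastrophic overfitting [7]. Rare local configurations can cause it [8]. We know of no earlier result of this kind for GCNs. An extended singular phase with varying exponents, produced by rare regions, is what physicists call a Griffiths phase [9].

### Related work on sparse random matrices

The cavity recursion for a shifted directed adjacency matrix is known [10]. Coste and Zhu [11] recently used it to show that the limiting spectrum has outer radius $\sqrt d$. They consider the square matrix, which corresponds to $\tau=1$. We need the rectangular matrix $B$ and the exact power law of its small singular values.

Our mass-transport arguments adapt those of Bordenave, Lelarge and Salez [12], and the use of fractional moments follows [13]. Formula (3) below is a standard deterministic equivalent (see, for example, [14]). We prove it because $\|B\|$ is unbounded here.

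## 5. The plateau via the cavity method

We treat the features, the graph and the labels in turn. Put $\Omega=I+\mu yy^\top/N$ and $\Sigma=B\Omega B^\top$. For $z,r>0$ define

$$\ell(z)=\lim\frac zN\,\mathbb E\,y_L^\top(\Sigma+z)^{-1}y_L,\qquad m(z)=\lim\frac zN\,\mathbb E\operatorname{tr}(\Sigma+z)^{-1},\qquad W(r)=\lim\frac{\mathbb E\|w_r\|^2}{N}.$$

Both $\ell$ and $m$ are limits of functions $\int \frac{z}{t+z}\,d\omega(t)$, where $\omega$ is a measure on $[0,\infty)$ of mass at most one. They are therefore increasing, concave and analytic. Also $m(\infty)=\tau$, since $\mathbb E\operatorname{tr}\Sigma=O(N)$.

Throughout, $C$ and $\delta$ denote positive constants independent of $N$, $r$ and $z$.

**Proposition 3 (features).** *In either model, let $z=z(r)$ be the unique positive solution of*

$$\alpha r=z\,\big(\alpha-\tau+m(z)\big). \tag{2}$$

*Then*

$$W(r)=\frac{\alpha\,\ell'(z)}{\alpha-\tau+m(z)+zm'(z)}. \tag{3}$$

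*Moreover $R\ge c^2e^{-2d}W/\alpha$, and $W(r)\to\infty$ implies $R^{\rm sc}(r)\to1$. In the directed model $R\le C(1+W)$, locally uniformly in $\alpha$.*

Write $\mathcal G(\tau,z)=m(z)/(\tau z)$. This function is decreasing in $z$.

**Proposition 4 (graph).** *In the directed model, $\mathcal G$ is increasing in $\tau$, and $\mathcal G(\tau,z)=z^{\kappa-1+o(1)}$ as $z\downarrow0$. If $\tau<\tau_*$, then*

$$\frac{e^{-d}}{c^2-s}\le\mathcal G(\tau,0+)<\infty .$$

The labels are correlated with the graph, so $\ell$ is not a trace. The next bound compares it with traces at nearby label ratios.

**Proposition 5 (labels).** *In the directed model, for $\tau<\tau'<1$,*

$$\delta\int_0^\tau t\,\mathcal G(t,z)\,dt\ \le\ \frac{\ell(z)}z\ \le\ \frac{\tau\tau'}{\tau'-\tau}\,\mathcal G(\tau',z).$$

### Proof of Theorem 1

Proposition 4 gives $m(z)=z^{\kappa+o(1)}$. Propositions 4 and 5, with the continuity of $\kappa$, give $\ell(z)=z^{\kappa+o(1)}$. In particular $m(0+)=\ell(0+)=0$.

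If $f$ is concave and increasing and $f(z)=z^{\kappa+o(1)}$, then $f'(z)=z^{\kappa-1+o(1)}$. Indeed, for each $\varepsilon\in(0,1)$ and small $z$,

$$\frac{f(z^{1-\varepsilon})-f(z)}{z^{1-\varepsilon}}\le f'(z)\le\frac{f(z)}z .$$

We apply this to $\ell$ and $m$.

Next, $\ell'(0+)=\lim_{z\downarrow0}\ell(z)/z$ is finite exactly when $\tau<\tau_*$. In that case, choose $\tau'<\tau_*$ in the upper bound of Proposition 5. If $\tau\ge\tau_*$, the lower bound and monotone convergence give

$$\ell'(0+)\ge\delta\int_0^{\tau_*}\frac{t\,e^{-d}}{c^2-s(t)}\,dt=\infty,$$

because $s$ is smooth near $\tau_*$ and $s(\tau_*)=c^2$.

By Proposition 3, it suffices to prove (a)–(c) for $W$, and (d) then follows.

- **$\tau<\alpha$.** Equation (2) gives $z\sim\alpha r/(\alpha-\tau)$. Since $zm'\le m\to0$, we get $W\sim\alpha\ell'(z)/(\alpha-\tau)$. This is $r^{\kappa-1+o(1)}$, and it is bounded exactly when $\tau<\tau_*$.
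- **$\tau=\alpha$.** Now $\alpha r=zm(z)=z^{1+\kappa+o(1)}$, and (3) gives $W=z^{-1+o(1)}$.
- **$\tau>\alpha$.** Now $z(r)\downarrow z_0>0$, where $m(z_0)=\tau-\alpha$. Thus $W\to\alpha\ell'(z_0)/(z_0m'(z_0))<\infty$. As $\alpha\uparrow\tau$, we have $z_0=(\tau-\alpha)^{1/\kappa+o(1)}$, and this limit is $z_0^{-1+o(1)}$. ∎

## 6. Conclusion

On a sparse directed graph, the second descent of a one-layer GCN exists exactly when $c^2$ exceeds the branching rate $s$ of sealed paths. Otherwise the risk grows without bound as the ridge is removed, however many features per node there are.

Several questions remain. We have not treated $c=0$, normalized filters or deeper filters. Theorem 1(d) shows that the linear correlation between outputs and labels vanishes, but we have not determined the accuracy of $\operatorname{sign}h$. For undirected graphs, we do not know whether the standard choice $c=1$ can produce a plateau.

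## Appendix A. Averaging over the features

We prove Proposition 3. Let $\ell_N$ and $m_N$ be the random quantities whose expectations define $\ell$ and $m$.

### A.1 The weight norm

Replacing $\Sigma$ by $BB^\top$ is a rank-one change, so it changes $m_N$ by at most $1/N$. Resampling the randomness attached to one vertex affects one row and one column of $B$, so it changes $m_N$ by $O(1/N)$. By the Efron–Stein inequality, $m_N(z)\to m(z)$ in probability.

Given $(y,A,L)$, the columns $k_1,\dots,k_F$ of $BX$ are independent $\mathcal N(0,\Sigma/F)$ vectors. Denote this conditional expectation by a bar, and put

$$K=\sum_jk_jk_j^\top,\qquad Q=(K+r)^{-1},\qquad \eta=1-F^{-1}\operatorname{tr}KQ\in(0,1].$$

Gaussian integration by parts gives

$$\overline{k_jk_j^\top Q}=F^{-1}\Sigma\;\overline{\big(Q-Qk_jk_j^\top Q-(k_j^\top Qk_j)Q\big)} .$$

Summing over $j$ yields

$$I-r\bar Q=\Sigma\,\overline{\eta Q}-F^{-1}\Sigma\,\overline{QKQ}.$$

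Resampling a column changes $\operatorname{tr}KQ$ by at most one, so $\eta$ has conditional variance at most $1/F$. Hence

$$\big\|\bar Q-(\bar\eta\Sigma+r)^{-1}\big\|\le\frac{2\|\Sigma\|}{r^2\sqrt F}. \tag{4}$$

This tends to zero in probability, since all degrees are at most $\log N$ with high probability. Taking traces gives

$$\bar\eta+\frac NF\Big(\frac{|L|}N-m_N(r/\bar\eta)\Big)=1+o_{\mathbb P}(1).$$

As a function of $\bar\eta$, the left side increases with slope at least one. At the point $r/z(r)$ it converges to $1$, by (2). Thus $\bar\eta\to r/z(r)$ in probability.

The minimal training objective is $r\,y_L^\top Qy_L\le N$. By (4), its expectation divided by $N$ converges to $\ell(z(r))$. The objective is concave in $r$ with derivative $\|w_r\|^2$. Derivatives of concave functions converge wherever the limit is differentiable. So $W=\ell'(z)z'(r)$, which is (3).

### A.2 Comparing risk and weight norm

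If $i$ is an isolated test node, then $w_r$ is independent of row $i$ of $\Xi$. Averaging over that row shows that $(y_i-h_i)^2$ and $h_i^2$ both have conditional mean at least $c^2\|w_r\|^2/F$. The fraction of test nodes that are isolated converges to $e^{-2d}$, or to $e^{-d}$ in the undirected model. Since $\|w_r\|^2\le N/r$, the lower bound on $R$ follows.

In the directed model, given $y$ and $L$, the test rows of $A$ are independent of $x=Xw_r$. Averaging over them gives

$$\mathbb E\sum_{i\notin L}(y_i-h_i)^2\le C\big(N+\mathbb E\|x\|^2\big).$$

We have $\mathbb E[\|X\|^2;\|X\|>C]\to0$ for a suitable $C$. Together with $\|w_r\|^2\le N/r$, this gives $R\le C(1+W)$.

### A.3 Rescaling

Write $\sum_{i\notin L}y_ih_i=\langle\psi,w_r\rangle$. The vector $\psi$ does not depend on $r$, and $\mathbb E\|\psi\|^2\le CN$.

Let $\Pi_J$ be the spectral projection of $X^\top B^\top BX$ on an interval $J$, and put $\omega(J)=\lim N^{-1}\mathbb E\|\Pi_J\psi\|^2$. The formula for the ridge solution gives

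$$\|\Pi_Jw_r\|^2\le N\sup_{t\in J}\frac{t}{(t+r)^2}.$$

Split the spectrum into $[0,\varepsilon')$, $[\varepsilon',\varepsilon]$ and $(\varepsilon,\infty)$. Apply Cauchy–Schwarz to each part and let $\varepsilon'\downarrow0$. This yields

$$\lim N^{-1}\mathbb E|\langle\psi,w_r\rangle|\le\Big(W(r)\,\sup_{\varepsilon'>0}\omega([\varepsilon',\varepsilon])\Big)^{1/2}+C\varepsilon^{-1/2}.$$

The supremum tends to zero with $\varepsilon$, since $\omega([\varepsilon,\infty))$ is bounded and monotone in $\varepsilon$. If $W\to\infty$, the left side is therefore $o(\sqrt W)$. By A.2, the mean square of the test outputs is at least $\delta W$. Minimizing over the scale factor gives $R^{\rm sc}\to1$. ∎

## Appendix B. The cavity recursion

We prove Proposition 4. The directed graph converges locally to a tree in which every vertex has independent $\operatorname{Poi}(d)$ numbers of new in-neighbors and out-neighbors. Each vertex is in $L$ independently with probability $\tau$. This law does not involve $\lambda$.

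As a local limit of finite graphs, the tree satisfies the mass-transport principle [15]. That is, for every nonnegative isomorphism-invariant transport, the expected mass leaving the root $o$ equals the expected mass entering it.

### B.1 Messages

Form a bipartite graph with a *variable* for each vertex and an *equation* $[i]$ for each $i\in L$. Join $f=[i]$ to $v$ with weight $\beta_{fv}=B_{iv}$ when this entry is nonzero. On a tree, Schur complements give

$$g_{v\to f}=\Big(1+\sum_{f'\ne f}\beta_{f'v}^2G_{f'\to v}\Big)^{-1},\qquad G_{f\to v}=\Big(z+\sum_{v'\ne v}\beta_{fv'}^2\,g_{v'\to f}\Big)^{-1}.$$

Define $g_v$ and $G_f$ by the same formulas with no neighbor omitted. On a finite tree, $G_{[i]}=(BB^\top+z)^{-1}_{ii}$.

On any finite graph,

$$(BB^\top+z)^{-1}_{ii}=\min_x\ \|x\|^2+z^{-1}\|Bx-e_i\|^2 .$$

Suppose a ball around $[i]$ is a tree whose boundary consists of variables. Forcing $x=0$ on and beyond the boundary gives an upper bound, computed by the recursion with boundary value $g=0$. Dropping the equations outside the ball gives a lower bound, computed with boundary value $g=1$.

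On the limit tree, these two iterations converge monotonically to solutions $(g^-,G^+)$ and $(g^+,G^-)$, with $g^-\le g^+$ and $G^-\le G^+$. For either solution, put

$$\pi_{fv}=\beta_{fv}^2G_{f\to v}\,g_v=\beta_{fv}^2\,g_{v\to f}\,G_f .$$

Then

$$\sum_f\pi_{fv}=1-g_v,\qquad\sum_v\pi_{fv}=1-zG_f. \tag{5}$$

Mass transport gives $1-\mathbb Eg_o=\tau(1-z\mathbb EG)$, where $G$ denotes $G_{[o]}$ given $o\in L$. Subtracting the identities for the two solutions gives

$$\mathbb E(g_o^+-g_o^-)=-\tau z\,\mathbb E(G^+-G^-).$$

The two sides have opposite signs, so both vanish.

Consequently $(BB^\top+z)^{-1}_{oo}$ converges in law to $G$, jointly with the neighborhood of $o$, and $\mathcal G=\mathbb EG$. This is increasing in $\tau$, because enlarging a positive definite matrix increases the diagonal entries of its inverse.

On the tree, the recursion takes the distributional form

$$G\overset d=\frac1{z+c^2/a+b},\qquad g\overset d=\frac1{a+\chi c^2/(z+b)},\qquad a=1+\sum_{i=1}^{\operatorname{Poi}(\tau d)}G_i,\qquad b=\sum_{j=1}^{\operatorname{Poi}(d)}g_j. \tag{6}$$

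Here $\chi\sim\operatorname{Bernoulli}(\tau)$, the $G_i$ and $g_j$ are copies of $G$ and $g$, and all are independent. As $z\downarrow0$, the quantities $G$ and $a$ increase, while $g$ and $b$ decrease. We mark their limits with the subscript $0$.

### B.2 Only sealed nodes are frozen

Let $p=\mathbb P(a_0<\infty)$, $q=\mathbb P(b_0=0)$ and $\sigma=\tau q<1$. By (6), we have $\mathbb P(G_0=\infty)=(1-p)q$ and $\mathbb P(g_0>0)=p(1-\sigma)$. Therefore

$$p=e^{-d\sigma(1-p)},\qquad q=e^{-dp(1-\sigma)}. \tag{7}$$

**Claim.** $p=1$.

Call a variable *heavy* if at least two of its incoming messages are infinite at $z=0$. The number of infinite incoming messages is a $\operatorname{Poi}(d\sigma(1-p))$ variable plus an independent $\operatorname{Bernoulli}(\sigma)$ variable. Hence

$$\mathbb P(o\text{ is heavy})=(1-p)\big(1-d\sigma p(1-\sigma)\big).$$

Let each heavy variable $v$ send mass $\pi_{fv}(z)$ to every equation $f$ whose message to $v$ is infinite at $z=0$. The total mass sent by $v$ tends to one as $z\downarrow0$.

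Consider a receiving equation $f$. Its messages from variables other than $v$ vanish at $z=0$, because $G_{f\to v}$ is infinite. Its message from $v$ also vanishes, because $v$ is heavy. So $G_f=\infty$ at $z=0$. By (5), $f$ receives mass at most one.

Mass transport now gives $\mathbb P(o\text{ is heavy})\le\tau\,\mathbb P(G_0=\infty)=\sigma(1-p)$. This rearranges to

$$(1-p)(1-\sigma)(1-d\sigma p)\le0 .$$

If $p<1$, then (7) gives $d\sigma p=p\log(1/p)/(1-p)<1$, a contradiction. This proves the claim.

It follows that $\sigma=\tau e^{-d(1-\sigma)}$. By convexity this equation has exactly one root in $[0,1]$, and at that root $d\sigma<1$. Comparing with (1) gives

$$\tau dq=d\sigma=s .$$

The probability that a node is sealed satisfies the same equation, so it equals $\sigma$. Thus $q$ is the probability that all out-neighbors of a node are sealed.

### B.3 Upper bound

Let $0<\vartheta\le1$ satisfy $s|c|^{-2\vartheta}<1$. For $\varepsilon>0$, equation (6) gives

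$$G^\vartheta\le\varepsilon^{-\vartheta}+\mathbf 1\{b_0<\varepsilon\}\,|c|^{-2\vartheta}a^\vartheta,\qquad a^\vartheta\le1+\sum_iG_i^\vartheta .$$

Since $a$ and $b_0$ are independent,

$$\mathbb EG^\vartheta\le\varepsilon^{-\vartheta}+\mathbb P(b_0<\varepsilon)\,|c|^{-2\vartheta}\big(1+\tau d\,\mathbb EG^\vartheta\big).$$

As $\varepsilon\downarrow0$, the coefficient of $\mathbb EG^\vartheta$ on the right tends to $s|c|^{-2\vartheta}<1$. The expectation is finite because $G\le1/z$. It is therefore bounded uniformly in $z$, and $\mathbb EG\le Cz^{\vartheta-1}$.

Every $\vartheta<\kappa$ is admissible, and $\vartheta=1$ is admissible when $\tau<\tau_*$. This proves both upper bounds.

### B.4 Lower bound

Suppose $\tau<\tau_*$. We have $G_0\ge\mathbf 1\{b_0=0\}\,a_0/c^2$, so $\mathbb EG_0\ge q(1+\tau d\,\mathbb EG_0)/c^2$. Since $q\ge e^{-d}$, this gives $\mathbb EG_0\ge e^{-d}/(c^2-s)$.

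When $\kappa=1$, the lower bound on the exponent follows from monotonicity in $z$. Suppose then that $\tau>\tau_*$, so $|c|<1$.

A labeled vertex satisfies $g\le(z+b)/c^2$. By induction over a finite sealed forest, $b/z$ is bounded in $z$ whenever all out-neighbors are sealed. Hence

$$q_\Lambda:=\mathbb P(b\le\Lambda z\text{ for all }z>0)\uparrow q\qquad(\Lambda\to\infty).$$

Explore the labeled in-neighbors of the root, then theirs, and so on. Keep a vertex only if its other out-neighbors satisfy $b\le\Lambda z$ for all $z$. The kept vertices form a Poisson branching process of mean $s_\Lambda=\tau dq_\Lambda<1$.

Its $k$th generation $Z_k$ has $\mathbb EZ_k=s_\Lambda^k$ and $\mathbb EZ_k^2\le s_\Lambda^k/(1-s_\Lambda)$. So with probability at least $q_\Lambda(1-s_\Lambda)s_\Lambda^k$, there is a path $v_k\to\dots\to v_0=o$ of kept vertices, the root included. Along this path, the messages toward the root satisfy

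$$\frac1{G(v_j)}\le(1+\Lambda)z+\frac{c^2}{G(v_{j+1})},\qquad\frac1{G(v_k)}\le(1+\Lambda)z+c^2 .$$

Thus $1/G\le(1+\Lambda)z/(1-c^2)+c^{2(k+1)}$. Choosing $k=\lfloor\log z/\log c^2\rfloor$ gives

$$\mathbb EG\ge\delta_\Lambda\,z^{\log s_\Lambda/\log c^2-1}.$$

Letting $\Lambda\to\infty$ completes the proof. ∎

## Appendix C. From traces to labels

We prove Proposition 5. Put $K=(A+cI)(A+cI)^\top+z$. For a set $S$, let $K_S$ be the principal submatrix and $\Phi(S)=y_S^\top K_S^{-1}y_S$. Since $I\preceq\Omega\preceq(1+\mu)I$,

$$\frac{\Phi(L)}{1+\mu}\le\frac{N\ell_N(z)}z\le\Phi(L).$$

**Upper bound.** Draw a training set $L'$ of density $\tau'$. Obtain $L$ by keeping each of its elements with probability $\tau/\tau'$. Define a vector on $L'$ by

$$\tilde y_i=y_i\quad(i\in L),\qquad\tilde y_i=-\frac{\tau}{\tau'-\tau}\,y_i\quad(i\in L'\setminus L).$$

Given $(y,A,L')$, its entries are independent and centered, with variance $\tau/(\tau'-\tau)$. We have

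$$\tilde y^\top K_{L'}^{-1}\tilde y=\max_v\ \big(2\langle v,\tilde y\rangle-v^\top K_{L'}v\big).$$

Restricting $v$ to be supported on $L$ shows that this is at least $\Phi(L)$. Therefore

$$\mathbb E\Phi(L)\le\frac\tau{\tau'-\tau}\,\mathbb E\operatorname{tr}K_{L'}^{-1},$$

which is the upper bound. This step holds for any positive definite $K$ and any signs $y$.

**Lower bound.** Flipping $y_i$ changes the likelihood of $A$ by a factor of at most

$$C\left(\frac{\sqrt d+|\lambda|}{\sqrt d-|\lambda|}\right)^{\deg i}.$$

So in either model, for some $\delta_1\in(0,1)$,

$$\operatorname{Var}(y_i\mid A,L,y_{-i})\ge\delta_1^{\,1+\deg i}. \tag{8}$$

For $i\notin S$, the Schur complement formula gives

$$\Phi(S\cup\{i\})-\Phi(S)=(K_{S\cup\{i\}}^{-1})_{ii}\,(y_i-\hat y_i)^2,$$

where $\hat y_i$ depends only on $A$, $S$ and $y_S$. Let $L_t$ be a training set of density $t$, and differentiate in $t$. By (8),

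$$\frac d{dt}\,\frac{\mathbb E\Phi(L_t)}N\ \ge\ \delta_1^2\,\mathbb E\big[(K_{L_t\cup\{o\}}^{-1})_{oo}\,;\ \deg o=1\big].$$

With limiting probability $td\,e^{-2d}$, the only edge at $o$ comes from a labeled in-neighbor. On this event, since $zG_1\le1$,

$$G=\frac1{z+c^2/(1+G_1)}\ge\frac{G_1}{1+c^2}.$$

The limit of the right side of the differential inequality is thus at least $\delta t\,\mathcal G(t,z)$. Integrating over $t$ and applying Fatou's lemma gives the lower bound. ∎

## Appendix D. Undirected graphs

We prove Theorem 2. For $\tau<\alpha$, equations (2) and (3) give $z(r)\to0$ and $W\ge\ell'(z)/2$. By Proposition 3, it suffices to show $\ell'(0+)=\infty$.

### D.1 A lower bound from finite components

We have

$$N\ell_N(z)=\min_x\ \|Bx-y_L\|^2+z\,x^\top\Omega^{-1}x .$$

The minimizer $\hat x$ satisfies $N\ell_N'(z)=\hat x^\top\Omega^{-1}\hat x\ge\|\hat x\|^2/(1+\mu)$. It also satisfies $B^\top(B\hat x-y_L)=-e$, where $e=z\Omega^{-1}\hat x$ and $\|e\|^2\le zN$.

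Let $T$ be a fully labeled tree component on which $P_T=A_T+cI$ is invertible. Then $\hat x_T=P_T^{-1}y_T-P_T^{-2}e_T$. For finitely many tree types, the second term contributes $O(zN)$ to the squared norm.

A uniform vertex is the root of a fully labeled component of type $(T,o)$ with limiting probability

$$\nu(T)=d^{-1}\zeta^{|T|}\nu_1(T),\qquad\zeta=\tau d\,e^{1-d}.$$

Here $\nu_1$ is the law of the critical $\operatorname{Poi}(1)$ Galton–Watson tree. Let $z\downarrow0$ and apply (8) to one vertex $v=v(T)$ of each tree. For every finite family $\mathcal F$ of rooted trees with $P_T$ invertible, we obtain

$$\ell'(0+)\ge\frac1{1+\mu}\sum_{T\in\mathcal F}\nu(T)\,\delta_1^{\,1+\deg v}\,\big((P_T^{-1})_{ov}\big)^2. \tag{9}$$

### D.2 Proof of (b)

Let $\mathcal C$ consist of those $c$ for which $-c$ is not an eigenvalue of any finite tree, but lies at distance less than $e^{-|T|^2}$ from an eigenvalue of $T$ for infinitely many trees $T$. Every totally real algebraic integer is a tree eigenvalue [16], so tree eigenvalues are dense. By Baire's theorem, $\mathcal C$ is a dense $G_\delta$.

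For such a tree with $n$ vertices, some entry of $P_T^{-1}$ has modulus at least $e^{n^2}/n$. Also $\nu(T)\ge\delta^n/n!$ for any choice of root. The right side of (9) is therefore unbounded.

### D.3 Proof of (a)

We attach many long paths to one root and show that together they hit a resonance with sufficient probability. In this subsection, $C$ and $\delta$ are absolute constants.

Trees are bipartite, so we may assume that $c>0$ is large and work with $\Gamma_T=(c-A_T)^{-1}_{oo}$. It satisfies $\Gamma_T=1/(c-\sum_i\Gamma_{T_i})$, where the $T_i$ are the subtrees of the root.

**One path.** Call a critical tree *tame* if it has at most $c^{200}$ vertices, each with at most $c^2/4-1$ children. Its size exceeds $k$ with probability $O(k^{-1/2})$. With the Poisson tail bound, this shows that it is tame with probability at least $1-Cc^{-100}$.

By induction, every subtree of a tame tree has $\Gamma\in[1/c,2/c]$. Let $U$ be the sum of $\Gamma$ over the root's children in a critical tree conditioned to be tame. Then $0\le U\le c/2-2/c$.

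The map $f_U(x)=1/(c-U-x)$ sends $J_0=[0,2/c]$ into itself, with derivative in $[c^{-2},4c^{-2}]$. For independent copies $U_1,U_2,\dots$, put

$$\phi_k=f_{U_1}\circ\dots\circ f_{U_k},\qquad Y=\lim_k\phi_k(0).$$

A path of $k$ vertices, each the root of one such tame tree, has $\Gamma=\phi_k(0)$.

Since $|(\log f_U')'|\le4/c$ and the maps contract, $\phi_k'$ varies by a factor of at most two on $J_0$. Each of the events $U=0$ and $U=1/c$ has probability at least $e^{-2}$, and $f_{1/c}-f_0\ge c^{-3}$. So $Y$ has standard deviation at least $\delta c^{-3}$.

Put $\varepsilon_j=c^{-20j}$, and let $k_j$ be the first $k\geq0$ with $\phi_k'(0)\le\varepsilon_j$. Then $k_j\le11j$, and $\phi_{k_j}'\in[\varepsilon_jc^{-2}/4,\,2\varepsilon_j]$ on $J_0$. Given the first $k_j$ steps, $Y$ therefore lies in the interval $\phi_{k_j}(J_0)$ of length at most $\varepsilon_j$. Its conditional standard deviation is at least $2\varepsilon_jc^{-6}$.

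**Many paths.** Take $n=\lceil c^{70}\rceil$ independent paths. Let $M_j$ be the conditional mean of $Y_1+\dots+Y_n$, given each path up to its own time $k_j$.

The increment $M_{j+1}-M_j$ is a sum of $n$ conditionally independent centered terms, each bounded by $\varepsilon_j$. Its conditional standard deviation lies between $\sqrt n\,\varepsilon_jc^{-6}$ and $\sqrt n\,\varepsilon_j$.

Fix a target $x$ and let $E_j$ be the event $|M_j-x|\le\sqrt n\,\varepsilon_jc^{-6}$. On $E_j$, the target is within one standard deviation of $M_j$. The window defining $E_{j+1}$ has half-width at least $c^{-26}$ standard deviations. By the Berry–Esseen theorem, $E_{j+1}$ has conditional probability at least

$$\delta c^{-26}-Cc^6/\sqrt n\ \ge\ c^{-27}.$$

Hence, if $E_0$ holds, then $\mathbb P(E_J)\ge c^{-27J}$ for every $J$.

**The resonance.** A leaf has $\Gamma=1/c$, and a star with more than $c^2$ leaves has $\Gamma<0$. We can therefore attach a fixed collection of leaves and stars to the root so that $x_0=c-\sum\Gamma$, summed over this collection, satisfies $|x_0-M_0|\le1$.

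For large $J$, take $x=x_0+3n\varepsilon_J$, so that $E_0$ holds. Attach the $n$ paths to the root, each cut at its time $k_J$. On $E_J$, the resulting tree satisfies

$$n\varepsilon_J\le|1/\Gamma_T|\le5n\varepsilon_J .$$

All Schur pivots are nonzero, so $P_T$ is invertible. The root degree does not depend on $J$, and $|T|=O_c(J)$. Let $\mathcal F_J$ be the family of trees obtained in this way.

It remains to bound $\nu(\mathcal F_J)$ from below. Sum $\nu_1$ over trees with $n$ marked paths leaving the root through distinct children. By the Mecke formula for Poisson offspring of mean one, the unmarked parts at the path vertices are independent critical trees. Conditioning them to be tame and inserting the factor $\zeta^{|T|}$ costs at most

$$\Big((1-Cc^{-100})\,\zeta^{\,c^{200}}\Big)^{11nJ}\ge2^{-J},$$

by the hypothesis $\zeta\ge1-c^{-300}$. The fixed collection at the root costs a factor independent of $J$. Each tree is counted at most $|T|^n$ times.

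Taking $v=o$ in (9), we find a constant $\delta'>0$, independent of $J$, such that

$$\ell'(0+)\ge\delta'\,J^{-n}\,2^{-J}\,c^{-27J}\,c^{40J}.$$

The right side tends to infinity with $J$. ∎
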